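# Operator monotonicity and the limit of the Legendre pseudospectral method for fully actuated control-affine fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which number the Legendre pseudospectral method computes when it minimizes a ratio of two integrals. We answer this for smooth, fully actuated problems that are affine in an unbounded control, under a growth condition. When the integrals are collocated as additional states, we also assume a linear independence condition. The discrete optimal values converge to $\min\{\lambda^*,\lambda^\sharp\}$, where $\lambda^*$ is the true value and $\lambda^\sharp$ is a threshold for operator monotonicity, in time, of the mixed state–control derivatives of the integrands. The limit can be finite and wrong for polynomial data with a unique, constant optimal solution. For a compact state set, a growing bound $o(N)$ on the control energy restores the true value, and the order $N$ is sharp.

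*2020 Mathematics Subject Classification:* 49M25; 65M70; 90C32; 47A63.

*Keywords:* continuous-time fractional programming, Legendre pseudospectral method, Loewner matrix, singular control.

## 1. Introduction

A continuous-time fractional program minimizes a quotient of two integrals along the trajectories of a control system. The classical treatment uses Dinkelbach's parametric problem [6, 4]. Yang, Noori Skandari and Zhang [18] instead turn the numerator and denominator into states and collocate the enlarged system at the Legendre–Gauss–Lobatto (LGL) points. They prove convergence of a relaxed scheme under their Assumption 1, which requires a subsequence of the discrete controls and state derivatives to converge uniformly. Their computations use the unrelaxed scheme.

Other convergence theorems also need a source of compactness. Gong, Ross, Kang and Fahroo [9] make a similar assumption. Kang [12] avoids it by constraining the derivatives of the discrete solution, and Hager, Hou and Rao [11] assume strong convexity for Gauss collocation. Strong convexity fails for problems that are affine in the control. For such problems Neuenhofen and Kerrigan [16] observe numerically that collocation can oscillate and fail to converge. Autran [1] proves that quadrature creates spurious local minima in a harvesting model, although the optimal values there have the correct limit.

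The mechanism studied here is the failure of the product rule on the grid. It is a known source of instability for hyperbolic equations; see Goodman, Hou and Tadmor [10], Kopriva [13] and Manzanero et al. [15]. We observe that on the LGL grid the defect is exactly the quadratic form of a Loewner matrix. In a fractional program both integrals have such a defect, and the quotient of the two defects competes with the true optimum.

The purpose of this paper is to determine the outcome for smooth, fully actuated, control-affine problems, under hypotheses (H1)–(H3) below. We find the exact limit of the optimal values of both schemes in [18], with no assumption on discrete solutions. This gives a necessary and sufficient condition for convergence to the true value. We know of no earlier convergence criterion for a direct method in terms of operator monotonicity.

Section 2 states the problem and Section 3 puts it in an equivalent form. Section 4 describes the method and proves the Loewner identity. Section 5 constructs exactly feasible discrete points. Section 6 determines the limit and gives its consequences. Sections 7 and 8 contain examples and conclusions.

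## 2. Problem statement

Let $\Omega\subset\mathbb R^n$ be closed and convex, with $0$ in its interior $\Omega^\circ$. The case $\Omega=\mathbb R^n$ is that of [18]. Let
$$f=f_0(t,x)+f_1(t,x)\cdot u,\qquad g=g_0(t,x)+g_1(t,x)\cdot u,$$
with coefficients in $C^\infty([-1,1]\times\mathbb R^n)$. Throughout, $\ell=\ell_0+\ell_1\cdot u$ denotes a linear combination of $f$ and $g$, and $\Phi_\ell(x)=\int_{-1}^1\ell(t,x,\dot x)\,dt$. We consider
$$\text{Minimize } J(x)=\frac{\Phi_f(x)}{\Phi_g(x)}\quad\text{subject to}\quad \dot x=u,\quad x(-1)=0,\quad x(t)\in\Omega. \tag{1}$$
A Lipschitz path satisfying these constraints is *admissible*. An *interior path* is a $C^\infty$ admissible path with values in $\Omega^\circ$.

This form covers all dynamics $\dot x=h_0(t,x)+B(t,x)u$ with smooth $h_0$ and smooth invertible $B$. One rescales time, translates the state and takes the right-hand side as the new control. These changes act node by node and preserve the discrete optimal values. As in the two examples of [18], the integrands need only be locally Lipschitz.

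Define
$$S_\ell(t,x)=\int_0^1\ell_1(t,sx)\cdot x\,ds,\qquad V_\ell=\ell_0-\partial_tS_\ell,\qquad A_\ell=\partial_x\ell_1 .$$
Call $\ell$ *coercive* if $V_\ell\ge c|x|-C$ on $[-1,1]\times\Omega$ for some $c,C>0$. We use three hypotheses.

- **(H1)** On admissible paths, $\Phi_g\ge\varepsilon>0$, the ratio $J$ is not constant, and $\lambda^*=\inf J>-\infty$.
- **(H2)** The integrands $g$ and $f-pg$, for every $p<\lambda^*$, are coercive. This is automatic if $\Omega$ is compact.
- **(H3)** The functions $A_f$ and $A_g$ are linearly independent on $[-1,1]\times\Omega$.

Hypotheses (H1) and (H2) are assumed throughout. Hypothesis (H3) is assumed only where stated.

For a $C^1$ function $A$, write $A[t,s]=(A(t)-A(s))/(t-s)$ and $A[t,t]=A'(t)$. A symmetric matrix function $A$ on $[-1,1]$ is a *Loewner function* if
$$\sum_{i,j}e_i^TA[t_i,t_j]e_j\ge0$$
for all finite families of points $t_i$ and vectors $e_i$.

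**Theorem 2.1** (Löwner [14]; see [3, Chapter V]). *For a real $C^1$ function $a$ on $[-1,1]$, the following are equivalent:*

1. *$a$ is a Loewner function;*
2. *$a$ is operator monotone on $(-1,1)$;*
3. *$a$ continues analytically from $(-1,1)$ to the upper half-plane, with nonnegative imaginary part there;*
4. *$a(t)=a(0)+\int_{[-1,1]}\frac{t}{1-st}\,d\nu_a(s)$ on $(-1,1)$, for a unique finite measure $\nu_a\ge0$.*

Let $\mathcal P$ be the set of those $\ell$ for which $A_\ell(t,x)$ is independent of $x\in\Omega$ and is a Loewner function of $t$. It is a closed convex cone. Define the *Loewner value*
$$\lambda^\sharp=\begin{cases}\sup\{p\in\mathbb R:\ f-pg\in\mathcal P\},& g\in\mathcal P,\\ -\infty,& g\notin\mathcal P,\end{cases}\tag{2}$$
where $\sup\emptyset=-\infty$.

For instance, let $n=1$ and let $A_f=a(t)$ and $A_g=b(t)$ be operator monotone. A signed measure on $[-1,1]$ is determined by its moments, so Theorem 2.1 gives
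$$\lambda^\sharp=\sup\{p:\nu_a\ge p\nu_b\}=\operatorname*{ess\,inf}_{\nu_b}\frac{d\nu_a}{d\nu_b}.$$
Here the derivative is that of the absolutely continuous part of $\nu_a$.

## 3. Converting the problem into an equivalent form

The first lemma is the classical condition of Goh [8] in the present setting.

**Lemma 3.1.** *On $[-1,1]\times\Omega$ we have $\ell_1=\nabla_xS_\ell$. Hence $A_\ell$ is symmetric there, and every admissible path satisfies*
$$\Phi_\ell(x)=S_\ell(1,x(1))+\int_{-1}^1V_\ell(t,x(t))\,dt.\tag{3}$$

*Proof.* By linearity it suffices to treat $g$ and $f-\lambda^*g$, for which $\Phi_\ell\ge0$. Suppose that $I=\oint\ell_1(t_0,x)\cdot dx\ne0$ for some $t_0\in(-1,1)$ and some closed polygon in $\Omega$ through $0$. Orient the polygon so that $I<0$.

Let the path run around it $j$ times during $[t_0,t_0+j^{-2}]$ and rest at $0$ otherwise. Then $\Phi_\ell=jI+O(1)$, which is negative for large $j$. Thus all these loop integrals vanish, and $\ell_1=\nabla_xS_\ell$. The chain rule gives (3). □

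From now on, omitting the subscript $\ell$ denotes the pair for $f$ and $g$. For example, $\Phi=(\Phi_f,\Phi_g)$.

**Lemma 3.2.** *Let $x$ be admissible and $\eta>0$. At finitely many distinct points of $(-1,1)$, prescribe germs of smooth functions with values in $\Omega^\circ$. There is an interior path $X$ with these germs and $|\Phi(X)-\Phi(x)|<\eta$.*

*Proof.* Replace $x$ by $(1-\kappa)x$ with $\kappa>0$ small, and approximate the result uniformly by a polynomial vanishing at $-1$. Insert the germs by convex combinations, using cutoffs with short supports. By (3), each step changes $\Phi$ arbitrarily little. □

**Lemma 3.3.** *If $\ell$ is coercive, then $v_\ell(t)=\min_\Omega V_\ell(t,\cdot)$ is continuous and*
$$\inf\Phi_\ell=\inf_\Omega S_\ell(1,\cdot)+\int_{-1}^1v_\ell\,dt.$$

*Proof.* The minimizers lie in a fixed compact set, so $v_\ell$ is continuous. Formula (3) gives the lower bound. For the upper bound, choose a step function along which $V_\ell-v_\ell$ is uniformly small. Join $0$, its successive values and any desired terminal point by straight segments, traversed in short time intervals. □

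## 4. Legendre pseudospectral method

Let $P_N$ be the Legendre polynomial and let $\tau_0<\dots<\tau_N$ be the zeros of $(1-t^2)P_N'$. Put
$$p_k=P_N(\tau_k),\qquad \gamma=\frac2{N(N+1)},\qquad w_k=\frac{\gamma}{p_k^2}.$$
The differentiation matrix has entries
$$D_{kl}=\frac{p_k}{p_l(\tau_k-\tau_l)}\quad(k\ne l),\qquad D_{NN}=-D_{00}=\frac1{2\gamma},$$
and
$$D_{kk}=\sum_{l\ne k}\frac1{\tau_k-\tau_l}=0\qquad(0<k<N).\tag{4}$$
Write $I_N$ for interpolation at the nodes. We use the following standard facts [5, 17, 2].

- **(F1)** The weights $w_k$ integrate polynomials of degree at most $2N-1$ exactly. In particular, $\sum w_k\big(a_k(Db)_k+(Da)_kb_k\big)=a_Nb_N-a_0b_0$.
- **(F2)** The gaps between nodes are $O(1/N)$. The normalized counting measures of the nodes converge weakly to $d\mu=dt/(\pi\sqrt{1-t^2})$. Also $|P_N|\le1$, and $P_N=O(N^{-1/2})$ on compact subsets of $(-1,1)$.
- **(F3)** The Lebesgue constant of $I_N$ is $O(\sqrt N)$. For smooth $\psi$, we have $\|\psi-I_N\psi\|_{C^1}=O(N^{-r})$ for every $r$.
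- **(F4)** For $\psi\in H^1(-1,1)$, we have $\|\psi-I_N\psi\|_{L^2}\le CN^{-1}\|\psi\|_{H^1}$.

Fix tolerances $0\le\delta_N\to0$. The *collocation problem* $(\mathrm C_N)$ minimizes $\lambda$ over $\bar x_k\in\Omega$, $\bar u_k$, $\bar y_k$, $\bar z_k$, subject to the following equations, each holding up to $\delta_N$:
$$(D\bar x)_k=\bar u_k,\qquad (D\bar y)_k=f(\tau_k,\bar x_k,\bar u_k),\qquad (D\bar z)_k=g(\tau_k,\bar x_k,\bar u_k)\qquad(0\le k\le N),$$
$$\bar x_0=0,\qquad \bar y_0=\bar z_0=0,\qquad \bar y_N=\lambda\bar z_N .$$
For $\Omega=\mathbb R^n$, the choice $\delta_N=0$ gives problem (31)–(35) of [18], and $\delta_N=(N-1)^{3/2-m}$ gives its problem (36)–(41). As there, no sign constraint is imposed on $\bar z_N$.

Put
$$\Phi^N_\ell(\bar x)=\sum_kw_k\,\ell(\tau_k,\bar x_k,(D\bar x)_k),\qquad R^N_\ell(\bar x)=\sum_k\frac{\ell(\tau_k,\bar x_k,(D\bar x)_k)}{p_k}.$$
The *quadrature problem* $(\mathrm Q_N)$ treats the integrals as in [7]. It minimizes $\lambda$ subject to
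$$\bar x_0=0,\qquad \bar x_k\in\Omega,\qquad \bar u=D\bar x,\qquad (\bar y_N,\bar z_N)=\Phi^N(\bar x),\qquad \bar y_N=\lambda\bar z_N.$$
Denote the infima of $(\mathrm C_N)$ and $(\mathrm Q_N)$ by $\lambda_N$ and $\hat\lambda_N$, respectively.

**Lemma 4.1.** *For $\delta_N=0$, problem $(\mathrm C_N)$ is equivalent to $(\mathrm Q_N)$ with the two additional equations $R^N(\bar x)=0$.*

*Proof.* The system $D\bar y=F$, $\bar y_0=0$ is solvable exactly when the interpolant of $F$ has degree at most $N-1$. By (F1), this means $\sum w_kp_kF_k=0$, that is, $\sum F_k/p_k=0$. In that case $\bar y_N=\sum w_kF_k$. □

These equations can be unsolvable. For $g=e^t$ the interpolant always has degree $N$, because its highest divided difference is positive. Thus the unrelaxed scheme needs some hypothesis such as (H3).

**Lemma 4.2** (Loewner identity). *For a symmetric $C^1$ matrix function $A$ and arbitrary nodal vectors $\bar x_k$,*
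$$\sum_kw_k\Big(\bar x_k^TA(\tau_k)(D\bar x)_k+\tfrac12\bar x_k^TA'(\tau_k)\bar x_k\Big)
=\tfrac12\Big[\bar x_k^TA(\tau_k)\bar x_k\Big]_{k=0}^{k=N}+\frac\gamma2\sum_{k,l}\frac{\bar x_k^TA[\tau_k,\tau_l]\bar x_l}{p_kp_l}.\tag{5}$$

*Proof.* The diagonal of $D$ gives the boundary term. For $k\neq l$ we have $w_kD_{kl}=\gamma/(p_kp_l(\tau_k-\tau_l))$. Averaging the terms $(k,l)$ and $(l,k)$ gives the off-diagonal part of the last sum. The terms containing $A'$ give its diagonal. □

## 5. Analyzing the feasibility of the discrete problem

For an interior path $X$, put $c_\ell(t)=\ell_1(t,X(t))$ and $A^X_\ell(t)=A_\ell(t,X(t))$. For a finite $\mathbb R^n$-valued measure $\omega$, define
$$\Gamma_\ell(X,\omega)=\iint d\omega(t)^TA^X_\ell[t,s]\,d\omega(s),\qquad
\rho_\ell(X,\omega)=\int\Big(\int c_\ell[t,s]\,d\mu(t)\Big)\cdot d\omega(s).$$
Both kernels are continuous. The next lemma shows that a perturbation tending uniformly to zero can change the discrete integrals by a fixed amount.

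**Lemma 5.1.** *Let $X$ be an interior path, let $\phi\in C_c^\infty((-1,1);\mathbb R^n)$, and put $\bar x_k=X(\tau_k)+p_k\phi(\tau_k)$. Then $\bar x_0=0$, all $\bar x_k$ lie in $\Omega$ for large $N$, and:*

*(a) $\Phi^N(\bar x)\to\Phi(X)+\Gamma(X,\phi\mu)$;*

*(b) $N^{-2}R^N(\bar x)=\rho^N(\phi)+O(N^{-1/2})$, where $\rho^N$ is linear and $\rho^N(\phi)\to\rho(X,\phi\mu)$;*

*(c) $\sum w_k|(D\bar x)_k|^2\le C(1+N\|\phi'\|_\infty^2)$.*

*These statements are uniform for $\phi$ in a bounded subset of a finite-dimensional space.*

*Proof.* Put $\xi_k=p_k\phi(\tau_k)$. By (F2), $\max|\xi_k|=O(N^{-1/2})$, so $\bar x_k\in\Omega$ for large $N$. By (4) and $\phi(\pm1)=0$,
$$(D\xi)_k=p_k\sum_{l\ne k}\frac{\phi(\tau_l)}{\tau_k-\tau_l}=-p_k\sum_{l\ne k}\phi[\tau_k,\tau_l].\tag{6}$$
Hence $|(D\xi)_k|\le N|p_k|\,\|\phi'\|_\infty$. Also $(DX)_k-X'(\tau_k)\to0$ uniformly, by (F3). Since $w_kp_k^2=\gamma$, statement (c) follows.

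For (a), the terms of $\Phi_\ell^N$ that do not contain $D\xi$ converge to $\Phi_\ell(X)$. Taylor's formula writes the others as
$$\sum_kw_k\big(c_\ell(\tau_k)+A_\ell^X(\tau_k)\xi_k+O(|\xi_k|^2)\big)\cdot(D\xi)_k.$$
By (F1), the first part equals $-\sum w_k(Dc_\ell)_k\cdot\xi_k$, which tends to zero. The third part is $O(N^{-1/2})$, because $\sum w_k|\xi_k||(D\xi)_k|=O(1)$. By (5), the second part equals
$$\frac1{N(N+1)}\sum_{k,l}\phi(\tau_k)^TA^X_\ell[\tau_k,\tau_l]\phi(\tau_l)+O(N^{-1}).$$
By (F2), this converges to $\Gamma_\ell(X,\phi\mu)$.

For (b), the identity $\sum p_k^{-2}=N(N+1)$ and the Cauchy–Schwarz inequality give $\sum|p_k|^{-1}=O(N^{3/2})$. This bounds the terms of $R_\ell^N$ that do not contain $D\xi$. In the other terms, replacing $\ell_1(\tau_k,\bar x_k)$ by $c_\ell(\tau_k)$ also costs $O(N^{3/2})$. By (6) and (4), what remains is
$$\sum_{k\ne l}\frac{c_\ell(\tau_k)\cdot\phi(\tau_l)}{\tau_k-\tau_l}=\sum_{k\ne l}c_\ell[\tau_k,\tau_l]\cdot\phi(\tau_l)=:N^2\rho_\ell^N(\phi).$$
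Now (F2) gives the limit. All the estimates have the stated uniformity. □

**Theorem 5.2** (Feasibility). *Let $x$ be admissible, let $X_0$ be an interior path, and let $\omega_0=\sum e_i\delta_{t_i}$ be a finite sum with distinct $t_i\in(-1,1)$. Given $\eta>0$, for all large $N$ there are $\bar x_k\in\Omega$ with $\bar x_0=0$ and*
$$|\Phi^N(\bar x)-\Phi(x)-\Gamma(X_0,\omega_0)|<\eta.$$
*The energy $\sum w_k|(D\bar x)_k|^2$ is $O(N)$, and it is $O(1)$ if $\omega_0=0$. Under (H3) one can also require $R^N(\bar x)=0$.*

*Proof.* The pair $\Gamma(X_0,\omega_0)$ depends only on the germs of $X_0$ at the $t_i$. Lemma 3.2 gives a path $X$ with these germs and with $\Phi(X)$ close to $\Phi(x)$. Replace each point mass by a sufficiently concentrated probability measure $\beta\mu$, with $\beta\in C_c^\infty(-1,1)$. Lemma 5.1 then gives everything except $R^N=0$. To obtain this last property, assume (H3) and proceed in three steps.

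**Step 1.** By (H3) and symmetry, the vectors
$$\big(b^TA_f(s,\zeta)b,\ b^TA_g(s,\zeta)b\big),\qquad s\in[-1,1],\ \zeta\in\Omega,\ b\in\mathbb R^n,$$
span $\mathbb R^2$. Choose two independent ones $q_1,q_2$, arising from triples $(s_r,\zeta_r,b_r)$. By continuity we may take $\zeta_r\in\Omega^\circ$ and take $s_1,s_2,t_1,t_2,\dots$ to be distinct points of $(-1,1)$. In applying Lemma 3.2, also require $X\equiv\zeta_r$ near $s_r$.

For small $\kappa>0$, choose $\chi_r\in C_c^\infty(s_r,s_r+2\kappa)$ with $0\le\chi_r\le\kappa$ and $\chi_r=\kappa$ on $[s_r+\kappa e^{-1/\kappa^2},\,s_r+\kappa]$. Then
$$K_r:=\int\frac{\chi_r(t)}{t-s_r}\,d\mu(t)\ge\frac1{\pi\kappa}.$$
The path $X_\kappa=X+\chi_1b_1+\chi_2b_2$ is interior and has the same germs as $X$ at every $t_i$ and $s_r$. By (3), $\Phi(X_\kappa)\to\Phi(X)$ as $\kappa\to0$.

Passing from $X$ to $X_\kappa$ changes $c_\ell$ by $\sum_r\chi_r\,(A_\ell(s_r,\zeta_r)b_r+O(\kappa))$. Therefore
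$$\rho(X_\kappa,b_r\delta_{s_r})=K_r(q_r+o(1)),\qquad \rho(X_\kappa,\omega_0)=O(1).$$
It follows that there are unique $\theta_1,\theta_2$ for which
$$\omega_\kappa=\omega_0+\theta_1b_1\delta_{s_1}+\theta_2b_2\delta_{s_2}$$
satisfies $\rho(X_\kappa,\omega_\kappa)=0$, and that $\theta_r\to0$. The germs at the atoms do not depend on $\kappa$, so $\Gamma(X_\kappa,\omega_\kappa)\to\Gamma(X_0,\omega_0)$. Fix a sufficiently small $\kappa$.

**Step 2.** Smooth the point masses as before and solve the nonsingular system for $\theta_1,\theta_2$ again. By continuity of the kernels, we obtain $\phi\in C_c^\infty$ with
$$\rho(X_\kappa,\phi\mu)=0,\qquad |\Phi(X_\kappa)+\Gamma(X_\kappa,\phi\mu)-\Phi(x)-\Gamma(X_0,\omega_0)|<\eta/2 .$$
If $\omega_0=0$, then $\phi=0$. Linear combinations of the two smoothed auxiliary masses give $\psi_1,\psi_2\in C_c^\infty$ for which the vectors $\rho(X_\kappa,\psi_r\mu)$ form the standard basis of $\mathbb R^2$.

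**Step 3.** Apply Lemma 5.1 to $X_\kappa$ and $\phi+\vartheta_1\psi_1+\vartheta_2\psi_2$, with $|\vartheta|\le1$. The continuous map $T_N(\vartheta)=N^{-2}R^N(\bar x)$ satisfies $T_N(\vartheta)=\vartheta+o(1)$ uniformly. Brouwer's theorem, applied to $\vartheta-T_N(\vartheta)$, gives a zero $\vartheta^N$ of $T_N$, and $\vartheta^N\to0$. Parts (a) and (c) give the approximation and the energy bound $O(N)$.

If $\phi=0$, part (b) reads $T_N(\vartheta)=(I+o(1))\vartheta+O(N^{-1/2})$. Hence $\vartheta^N=O(N^{-1/2})$, and (c) gives bounded energy. □

**Lemma 5.3.** *If $\ell\notin\mathcal P$, then $\Gamma_\ell(X_0,\omega_0)<0$ for some $X_0$ and $\omega_0$ as in Theorem 5.2.*

*Proof.* If $A_\ell$ is independent of $x$, this follows from the definition of a Loewner function and continuity. Otherwise there are $t_1\in(-1,1)$, $\zeta\in\Omega^\circ$ and $e\in\mathbb R^n$ with $h=\nabla_x(e^TA_\ell e)(t_1,\zeta)\ne0$. Take $\omega_0=e\delta_{t_1}$, and let $X_0$ have the germ $\zeta-K(t-t_1)h$. Then
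$$\Gamma_\ell(X_0,\omega_0)=e^T\partial_tA_\ell(t_1,\zeta)e-K|h|^2,$$
which is negative for large $K$. □

## 6. Convergence of the method

**Lemma 6.1.** *Let $\ell=\alpha f+\beta g\in\mathcal P$ be coercive. There are $\eta_N\to0$ such that, for large $N$, every feasible point of $(\mathrm C_N)$ or $(\mathrm Q_N)$ satisfies*
$$\alpha\bar y_N+\beta\bar z_N\ge\inf\Phi_\ell+\tfrac12\Delta-\eta_N,\qquad \Delta:=\sum_kw_k\big(V_\ell(\tau_k,\bar x_k)-v_\ell(\tau_k)\big)\ge0.$$
*If $v_\ell$ is smooth, then $\eta_N=O(\delta_N+N^{-r})$ for every $r$.*

*Proof.* On $\Omega$ we have $\ell_1=A(t)x+d(t)$ and $S_\ell=\frac12x^TAx+d\cdot x$. Thus
$$\ell=V_\ell+\big(x^TAu+\tfrac12x^TA'x\big)+(d\cdot u+d'\cdot x).$$
Put $M=\sum w_k(1+|\bar x_k|)$. Coercivity gives $M\le C(1+\Delta)$. Summing the constraints with the weights $w_k$ gives
$$\alpha\bar y_N+\beta\bar z_N=\Phi_\ell^N(\bar x)+O(\delta_NM).$$

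Apply (5) to the first bracket in $\ell$; its double sum is nonnegative. Apply (F1) to the second bracket. We obtain
$$\Phi_\ell^N(\bar x)\ge S_\ell(1,\bar x_N)-S_\ell(-1,\bar x_0)+\Delta+\sum_kw_kv_\ell(\tau_k)-M\,\|d'-(I_Nd)'\|_\infty .$$
Here $S_\ell(-1,\bar x_0)=O(\delta_N)$. The quadrature of $v_\ell$ converges to its integral, faster than any power of $N$ if $v_\ell$ is smooth. Lemma 3.3 and (F3) now give the result, since the small multiples of $\Delta$ are absorbed by $\Delta/2$. □

**Theorem 6.2** (The limit). *Under (H1) and (H2),*
$$\lim_{N\to\infty}\hat\lambda_N=\min\{\lambda^*,\lambda^\sharp\}\quad\text{in }[-\infty,\infty).$$
*If (H3) also holds, then $(\mathrm C_N)$ is feasible for large $N$ and $\lambda_N$ has the same limit, for every sequence $0\le\delta_N\to0$. In either case, the limit is the true value if and only if $g\in\mathcal P$ and $f-\lambda^*g\in\mathcal P$.*

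*Proof.* The same argument applies to both problems, and we write it for $\lambda_N$.

**Step 1: the lower bound.** We may assume $\lambda^\sharp>-\infty$. Let $p<\min\{\lambda^*,\lambda^\sharp\}$. Then $g$ and $f-pg$ belong to the cone $\mathcal P$ and are coercive. Moreover $\Phi_{f-pg}\ge(\lambda^*-p)\varepsilon$. By Lemma 6.1, for large $N$ every feasible point satisfies
$$\bar z_N\ge\varepsilon/2,\qquad (\lambda-p)\bar z_N\ge \bar y_N-p\bar z_N-\delta_N>0 .$$
Hence $\liminf\lambda_N\ge p$.

**Step 2: attainable ratios.** Take an admissible $x$, a pair $\Gamma=\Gamma(X_0,\omega_0)$ as in Theorem 5.2, and $r\ge0$. Apply that theorem with $\sqrt r\,\omega_0$, and use Lemma 4.1. Whenever the denominator below is nonzero, we obtain feasible points for all large $N$ and
$$\limsup\lambda_N\le\frac{\Phi_f(x)+r\Gamma_f}{\Phi_g(x)+r\Gamma_g}.\tag{7}$$
The choice $r=0$ gives $\limsup\lambda_N\le\lambda^*$.

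**Step 3: the bound by $\lambda^\sharp$.** Suppose that $g\in\mathcal P$, and let $p>\lambda^\sharp$. Lemma 5.3 provides $\Gamma$ with $\Gamma_f-p\Gamma_g<0$, while $\Gamma_g\ge0$. For large $r$ the ratio in (7) is less than $p$. Thus $\limsup\lambda_N\le\lambda^\sharp$.

Suppose instead that $g\notin\mathcal P$. Lemma 5.3 provides $\Gamma$ with $\Gamma_g<0$. Since $J$ is not constant, we can choose $x$ with $J(x)\ne\Gamma_f/\Gamma_g$. The denominator in (7) then changes sign at some $r>0$ where the numerator is nonzero. The ratio is therefore unbounded below, and $\lambda_N\to-\infty$.

The final assertion follows from (2), because $\mathcal P$ is a closed convex cone. □

The points that produce the wrong limit have control energy $O(N)$. The next theorem shows that this is the critical order.

**Theorem 6.3** (Energy threshold). *Let $\Omega$ be compact. Add the constraint $\sum w_k|\bar u_k|^2\le E_N$ to $(\mathrm Q_N)$ or, under (H3), to $(\mathrm C_N)$.*

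*(i) If $E_N\to\infty$ and $E_N/N\to0$, the optimal values converge to $\lambda^*$.*

*(ii) If $E_N/N\to\infty$, they converge to $\min\{\lambda^*,\lambda^\sharp\}$.*

*Proof.* In case (ii), all the sequences from Theorem 5.2 eventually satisfy the added constraint. The previous proof applies unchanged.

In case (i), the sequences with $\omega_0=0$ eventually satisfy it, so the upper limit is at most $\lambda^*$. For the lower bound, let $X_N$ interpolate a feasible $\bar x$. By (F1),
$$\|X_N'\|_{L^2}^2=\sum w_k|(D\bar x)_k|^2=o(N).$$
The nodal values are bounded and the gaps are $O(1/N)$, so $X_N$ is uniformly bounded. Hence
$$\sigma(t)=\nabla_xS_\ell(t,X_N(t)),\qquad \sigma_0(t)=\partial_tS_\ell(t,X_N(t))$$
have $H^1$ norms $O(1+\|X_N'\|_{L^2})$. By Lemma 3.1, (F1) and (F4),
$$\begin{aligned}\Phi^N_\ell(\bar x)-\sum_kw_kV_\ell(\tau_k,\bar x_k)&=\int_{-1}^1\big(I_N\sigma\cdot X_N'+I_N\sigma_0\big)\,dt\\
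&=S_\ell(1,\bar x_N)-S_\ell(-1,\bar x_0)+O\!\left(\frac{1+\|X_N'\|_{L^2}^2}{N}\right).\end{aligned}$$
Lemma 3.3 now gives $\alpha\bar y_N+\beta\bar z_N\ge\inf\Phi_\ell-o(1)$ for every $\ell=\alpha f+\beta g$, uniformly over feasible points. Step 1 of the previous proof therefore applies to every $p<\lambda^*$. □

We can also decide when Assumption 1 of [18] holds. It asks that, along a subsequence of discrete minimizers, the initial values and $\lambda_N$ have finite limits and the interpolants of $\bar u,D\bar x,D\bar y,D\bar z$ converge uniformly.

**Corollary 6.4.** *Assume (H3), and let $\delta_N=(N-1)^{3/2-m}$ with $m\ge10$. Suppose that (1) has a smooth optimal path $x^*$ and that, for $\ell=f-\lambda^*g$ and some $c>0$,*
$$V_\ell(t,x)-V_\ell(t,x^*(t))\ge c|x-x^*(t)|^2\quad\text{on }[-1,1]\times\Omega.$$
*If $\lambda^\sharp\ge\lambda^*$, then $(\mathrm C_N)$ has minimizers for large $N$. Every sequence of them satisfies Assumption 1, and the interpolated states and controls converge uniformly to $x^*$ and $\dot x^*$. If $\lambda^\sharp<\lambda^*$, no sequence of minimizers satisfies Assumption 1.*

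*Proof.* Suppose Assumption 1 holds. Since the nodes become dense, passing to the limit in the constraints gives an admissible path $X$ with $\lim\lambda_N=J(X)\ge\lambda^*$. Theorem 6.2 then forces $\lambda^\sharp\ge\lambda^*$.

Conversely, let $\lambda^\sharp\ge\lambda^*$, so that $g,\ell\in\mathcal P$. By (F3), the nodal values of the exact solution and its two running integrals are feasible, with $\lambda=\lambda^*$, for large $N$.

Consider any feasible point with $\lambda\le\lambda^*$. Lemma 6.1 gives $\bar z_N\ge\varepsilon/2$, and hence $\bar y_N-\lambda^*\bar z_N\le\delta_N$. The integrand $\ell$ is coercive, $v_\ell(t)=V_\ell(t,x^*(t))$ is smooth, and $\inf\Phi_\ell=0$. A second application of Lemma 6.1 yields
$$\sum w_k|\bar x_k-x^*(\tau_k)|^2=O(\delta_N).$$
These feasible points therefore form a nonempty compact set, and minimizers exist.

Since $w_k\ge\gamma$, the nodal state errors are $O(N\delta_N^{1/2})$. By (F3), Markov's inequality and the constraints, the nodal errors of $D\bar x,\bar u,D\bar y,D\bar z$ are $O(N^{7/2}\delta_N^{1/2})$. Their interpolants have errors $O(N^4\delta_N^{1/2})$, which tend to zero for $m\ge10$. □

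For the quadrature problem, a necessary condition remains even if one seeks only local minimizers.

**Proposition 6.5.** *Suppose that, along a subsequence, the state interpolants $X_N$ of local minimizers of $(\mathrm Q_N)$ converge in $C^1$ to a path $X$ with values in $\Omega^\circ$. Then $t\mapsto A_{f-J(X)g}(t,X(t))$ is a Loewner function.*

*Proof.* The discrete denominators tend to $\Phi_g(X)>0$, and the discrete ratios $\lambda^{(N)}$ tend to $J(X)$. For large $N$, the nodal values of $X_N$ therefore locally minimize $\Phi^N_{\ell_N}$, where $\ell_N=f-\lambda^{(N)}g$.

Take $\xi_k=p_k\phi(\tau_k)$ with $\phi\in C_c^\infty$. The second derivative in the direction $\xi$ is nonnegative and equals
$$2\sum_kw_k\,\xi_k^TA_{\ell_N}(\tau_k,X_N(\tau_k))(D\xi)_k+O(N^{-1}).$$
The functions $A_{\ell_N}(t,X_N(t))$ converge in $C^1$ to $A(t)=A_{f-J(X)g}(t,X(t))$. By (5) and (F2),
$$\iint\phi(t)^TA[t,s]\phi(s)\,d\mu(t)\,d\mu(s)\ge0.$$
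Letting $\phi\mu$ approach finite sums of point masses completes the proof. □

The same proof applies in the presence of fixed control bounds that $\dot X$ satisfies strictly.

## 7. Examples

Take $n=1$ and $\Omega=\mathbb R$. For smooth $a,b$ with $a(1)=2$ and $b(1)=1$, let
$$f=1+(2+a')x^2+2axu,\qquad g=1+(1+b')x^2+2bxu .$$
Then $V_f=1+2x^2$, $V_g=1+x^2$, $A_f=2a$ and $A_g=2b$. By (3),
$$J(x)=\frac{2+2W}{2+W},\qquad W=x(1)^2+\int_{-1}^1x^2\,dt .$$
Thus *the continuous problem is the same for all $a$ and $b$*. Its unique solution is $x=u=0$, and $\lambda^*=1$. Hypotheses (H1) and (H2) hold, as does the growth condition of Corollary 6.4. Hypothesis (H3) says that $a$ and $b$ are linearly independent.

**Example 7.1** (A finite wrong limit). Let $b=t$ and $a=2+\sigma(t-1)$, with $\sigma\ne2$. The affine function $a-pb$ is operator monotone exactly when $p\le\sigma$. Hence
$$\lim\lambda_N=\lim\hat\lambda_N=\min\{1,\sigma\}.$$
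Every number below the true value therefore occurs as the limit for polynomial data.

For $(\mathrm Q_N)$ this can be checked directly. By (5), the discrete objective is
$$\frac{2+2W_N+\sigma G}{2+W_N+G},\qquad W_N=\bar x_N^2+\sum w_k\bar x_k^2,\qquad G=\gamma\Big(\sum\frac{\bar x_k}{p_k}\Big)^2 .$$
This is a weighted mean of $1$, $2$ and $\sigma$. The point $\bar x=0$ gives the value $1$. The nodal values of $N(P_N-P_{N-2})$ give $W_N=O(N)$ and $G=2N(N+1)$, so their ratio tends to $\sigma$.

**Example 7.2** (Dependence on analytic continuation). Let $b=1$ and let $a$ be nonconstant. The optimal values tend to $1$ if $a$ is operator monotone, and to $-\infty$ otherwise. Theorem 2.1 gives the following cases.

| $a(t)$ | limit of the optimal values |
|---|---|
| $2\tan t/\tan 1$ | $1$ |
| $2\big((t+2)/3\big)^r,\ 0<r\le1$ | $1$ |
| $2\big((t+2)/3\big)^r,\ r>1$ | $-\infty$ |
| $2e^{t-1}$ | $-\infty$ |

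All these coefficients are positive, increasing and analytic on $[-1,1]$. The outcome is decided by whether their continuations map the upper half-plane into itself.

## 8. Conclusions

For smooth, fully actuated, control-affine fractional programs satisfying (H1)–(H3), the Legendre pseudospectral optimal values converge to the smaller of the true value and the Loewner value. This holds for exact collocation and for every vanishing relaxation. The quadrature version does not need (H3).

The Loewner value can be changed by adding total derivatives that leave the continuous problem unchanged. On a compact state set, a growing energy bound $o(N)$ removes this dependence. We have not treated energy bounds proportional to $N$, or systems with fewer controls than states.
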